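# A Short Proof of Willems' Fundamental Lemma for Nonlinear Systems with Koopman Linear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Cortés and Zheng showed that a nonlinear system with an exact Koopman linear embedding of dimension $n_z$ is represented by linear combinations of its noise-free trajectories, provided that the data have lifted excitation and the measured past has length at least $n_z$. We give a short, self-contained proof of this theorem under the same hypotheses. It rests on one observation: if a combination of data trajectories has the same input as a true trajectory, and their outputs first differ at time $s$, then the first $s+1$ differences of lifted states are linearly independent. Both directions of the theorem follow at once. The proof needs no description of the lifted behavior, no Toeplitz or observability matrices, and no Cayley–Hamilton theorem. It also shows that a past of length $n_z-\operatorname{rank}C+1$ suffices, where $C$ is the lifted output matrix.

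## I. Introduction

Willems' fundamental lemma [2] describes the finite trajectories of a controllable linear system as linear combinations of sufficiently rich recorded ones. Koopman methods seek coordinates in which a nonlinear system evolves linearly [3]. Shang, Cortés and Zheng [1, Theorem 3] joined these ideas. When finitely many such coordinates exist, a suitably exciting trajectory library and a long enough measured past give exact predictions, even if the coordinates are unknown.

This theorem has since been used in traffic control [4, Theorem 1], online tracking [5, Theorem 4.2] and the stability analysis of predictive control [6, Theorem 2]. These works refer to [1] for the proof, and we know of no other proof in the literature.

The argument in [1] passes through the behavior of the lifted linear model and has three intermediate results. A pseudoinverse parametrization of initial states and the Cayley–Hamilton theorem show that a long past determines the future of a linear system [1, Lemma 2]. This locates the nonlinear behavior inside the lifted one [1, Theorem 1]. A block Toeplitz factorization then identifies the lifted behavior with the range of the library [1, Theorem 2].

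In this paper, we replace these three results with a single lemma (Lemma 1). We subtract a true trajectory from a combination of the data and look at the first time $s$ at which their outputs differ. The lemma shows that such a mismatch requires both a nonzero initial difference of lifted states and $s<n_z$. The *width* of the library lets us make the initial difference zero, which proves one direction of the theorem (Theorem 1). Its *depth* excludes $s<n_z$, which proves the other. The ingredients are classical and are credited in Remark 1. Our contribution is the reduction of the whole theorem to this one step.

Section II fixes the setting, and Section III contains the complete proof. Section IV tests the depth condition on two examples, and Section V concludes. The Appendix recovers Theorems 1 and 2 of [1], which our proof does not use.

*Notation:* The symbol $\operatorname{col}(\cdot)$ stacks its arguments vertically. A sequence $v_0,\ldots,v_{L-1}$ is identified with $v=\operatorname{col}(v_0,\ldots,v_{L-1})$. Time is counted from the start of each trajectory.

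## II. Preliminaries and Problem Statement

### A. Koopman linear embeddings

We study the system
$$
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t), \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. An input-output sequence is a *valid trajectory* if (1) produces it from some initial state.

**Definition 1** ([1, Definition 1]). A *Koopman linear embedding* of (1) consists of a map $\Phi:\mathbb R^n\to\mathbb R^{n_z}$ and matrices $A,B,C,D$ such that every trajectory of (1) satisfies
$$
\Phi(x_{t+1})=A\Phi(x_t)+Bu_t,\qquad y_t=C\Phi(x_t)+Du_t. \tag{2}
$$

In [1], the components of $\Phi$ are also linearly independent. We do not use this, and we assume neither controllability nor observability.

### B. Trajectory libraries

A *library* consists of $l$ trajectories $(x^i,u^i,y^i)$ of (1), each of length $L=T_{\rm ini}+N$. Put
$$
U_{\rm d}=\begin{bmatrix}u^1&\cdots&u^l\end{bmatrix}=\operatorname{col}(U_{\rm P},U_{\rm F}),\qquad
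Y_{\rm d}=\begin{bmatrix}y^1&\cdots&y^l\end{bmatrix}=\operatorname{col}(Y_{\rm P},Y_{\rm F}),
$$
where P marks the first $T_{\rm ini}$ time steps and F the last $N$.

**Definition 2** ([1, Definition 3]). The library has *lifted excitation of order $L$* if
$$
H_K=\begin{bmatrix}u^1&\cdots&u^l\\ \Phi(x_0^1)&\cdots&\Phi(x_0^l)\end{bmatrix}
$$
has full row rank. This implies $l\ge mL+n_z$.

### C. Problem statement

Given a measured past $(u_{\rm ini},y_{\rm ini})$ and a future input $u_{\rm F}$, we want to show that the equation
$$
\operatorname{col}(U_{\rm P},Y_{\rm P},U_{\rm F},Y_{\rm F})\,g=\operatorname{col}(u_{\rm ini},y_{\rm ini},u_{\rm F},y_{\rm F}) \tag{3}
$$
is solvable exactly when $y_{\rm F}$ is a true continuation. The difficulty is that a linear combination of valid trajectories of (1) need not be valid.

## III. From the First Mismatch to Data-driven Representations

### A. The first mismatch

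**Lemma 1.** Let (1) have an embedding (2), and take any library. Let $(x,u,y)$ be a length-$L$ trajectory of (1), let $g\in\mathbb R^l$ satisfy $U_{\rm d}g=u$, and set
$$
e_t:=\sum_{i=1}^l g_i\Phi(x_t^i)-\Phi(x_t)\in\mathbb R^{n_z}.
$$
If the sequences $Y_{\rm d}g$ and $y$ first differ at time $s$, then $e_0,\ldots,e_s$ are linearly independent. In particular, $e_0\ne0$ and $s<n_z$.

*Proof.* The inputs agree, so the terms with $B$ and $D$ in (2) cancel, leaving
$$
e_{t+1}=Ae_t,\qquad \sum_{i=1}^l g_iy_t^i-y_t=Ce_t. \tag{4}
$$
Thus $Ce_t=0$ for $t<s$, and $Ce_s\ne0$. For $0\le j\le s$, the matrix $CA^{s-j}$ sends each $e_r$ with $r<j$ to $Ce_{s-j+r}=0$, but sends $e_j$ to $Ce_s\ne0$. Hence no $e_j$ lies in the span of its predecessors. ∎

### B. Data-driven representation

**Theorem 1** ([1, Theorem 3]). Let (1) have a Koopman linear embedding of dimension $n_z$. Suppose that the library has lifted excitation of order $L=T_{\rm ini}+N$ and that $T_{\rm ini}\ge n_z$. Let $(u_{\rm ini},y_{\rm ini})$ be a valid trajectory of (1) of length $T_{\rm ini}$. Then, for all $u_{\rm F}\in\mathbb R^{mN}$ and $y_{\rm F}\in\mathbb R^{pN}$, the sequence $\operatorname{col}(u_{\rm ini},y_{\rm ini},u_{\rm F},y_{\rm F})$ is a valid trajectory of (1) if and only if (3) holds for some $g\in\mathbb R^l$.

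*Proof.* Write $u=\operatorname{col}(u_{\rm ini},u_{\rm F})$.

*Only if.* Let $x_0$ be an initial state that produces the sequence. By lifted excitation, there is a $g$ with $H_Kg=\operatorname{col}(u,\Phi(x_0))$, that is, with $U_{\rm d}g=u$ and $e_0=0$. By Lemma 1 the outputs never differ, so (3) holds.

*If.* Let $g$ satisfy (3). Continue the measured past by applying $u_{\rm F}$ to (1). This gives a trajectory with input $u$ and output $y=\operatorname{col}(y_{\rm ini},\tilde y_{\rm F})$. By (3), $U_{\rm d}g=u$, and $Y_{\rm d}g$ agrees with $y$ at all times $t<T_{\rm ini}$, hence at all times $t<n_z$. By Lemma 1 they never differ. So $y_{\rm F}=Y_{\rm F}g=\tilde y_{\rm F}$, and the sequence is valid. ∎

This completes the proof of the main theorem of [1]. It uses two facts from linear algebra: a matrix of full row rank is onto, and an independent family in $\mathbb R^{n_z}$ has at most $n_z$ members. The table compares the two arguments.

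| | Proof in [1] | Proof above |
|---|---|---|
| Intermediate results | Three | One |
| Auxiliary objects | Lifted behavior, Toeplitz and observability matrices, a pseudoinverse | The vectors $e_t$ |
| Response to the input | Computed explicitly | Cancelled at the outset |
| Origin of the bound $n_z$ | Cayley–Hamilton theorem | Counting independent vectors |

**Remark 1** (Earlier ideas). Choosing $g$ to match the input and the initial state is the standard step in state-space proofs of the fundamental lemma [7, Lemma 2], [8]. It is also used in [1], as is the comparison with the true continuation. For linear systems, the fact that a long past determines the future underlies data-driven simulation [9]. The triangular argument in Lemma 1 is the textbook proof that relative degree cannot exceed state dimension [10, Section 4.1], with $e_0$ in place of the input vector.

The "if" part did not use excitation, and the count in Lemma 1 can be tightened. This gives a stronger statement.

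**Corollary 1.** Let (1) have an embedding (2), and let $(u_{\rm ini},y_{\rm ini})$ be a valid trajectory of length
$$
T_{\rm ini}\ge T_*:=\min\{n_z,\;n_z-\operatorname{rank}C+1\}.
$$

1. For any library, if (3) is solvable, then $y_{\rm F}$ is the true response of (1) to $u_{\rm F}$ after this past.
2. If the library has lifted excitation of order $L$, then the equivalence in Theorem 1 holds.

*Proof.* In Lemma 1, the independent vectors $e_0,\ldots,e_{s-1}$ lie in $\ker C$. Hence $s\le n_z-\operatorname{rank}C$, and so $s<T_*$. The proof of Theorem 1 now applies with $T_*$ in place of $n_z$. ∎

The number $n_z-\operatorname{rank}C+1$ is the classical bound on the observability index [11]. For linear systems, exact prediction without full excitation is studied in [12], [13].

**Remark 2** (Observable embeddings). It is noted in [1] that $T_{\rm ini}\ge l_{\rm o}$ suffices when $(C,A)$ is observable with index $l_{\rm o}$. This also follows from Lemma 1. A first mismatch at $s\ge l_{\rm o}$ would give $CA^te_0=0$ for all $t<l_{\rm o}$, and hence $e_0=0$, which the lemma excludes.

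### C. A special case: Affine systems

If $f$ and $h$ are affine, then $\Phi(x)=\operatorname{col}(x,1)$ gives an embedding [1, Section III-C]. Under lifted excitation, the result of [14, Theorem 1] says that $(u,y)$ is valid if and only if
$$
U_{\rm d}g=u,\qquad Y_{\rm d}g=y,\qquad \textstyle\sum_i g_i=1 \tag{5}
$$
for some $g$.

Lemma 1 gives this as well, because the last entry of $e_0$ is $\sum_i g_i-1$. For a valid trajectory, choose $g$ with $U_{\rm d}g=u$ and $e_0=0$. Then (5) holds. Conversely, given (5), run the system from $x_0=\sum_i g_ix_0^i$ with input $u$. Again $e_0=0$, so the output is $Y_{\rm d}g=y$. The constraint $\sum_i g_i=1$ thus removes the need for depth by making $e_0=0$ attainable in both directions.

## IV. Worked Examples

### A. The system simulated in [1]

With $\lambda=0.99$, consider
$$
\xi_{t+1}=\lambda\xi_t,\qquad \eta_{t+1}=0.9\eta_t+\xi_t^2+\xi_t^3+\xi_t^4+u_t,\qquad y_t=\operatorname{col}(\xi_t,\eta_t).
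$$
The lifting $\Phi=\operatorname{col}(\xi,\eta,\xi^2,\xi^3,\xi^4)$ has $n_z=5$ and $\operatorname{rank}C=2$. Assume lifted excitation. By Corollary 1, $T_{\rm ini}=4$ suffices.

Now let $1\le T_{\rm ini}\le3$ and $L\ge4$. Choose $c=\operatorname{col}(c_2,c_3,c_4)\ne0$ with $\sum_jc_j=\sum_j\lambda^jc_j=0$. The Vandermonde matrix with nodes $\lambda^2,\lambda^3,\lambda^4$ is invertible, so $\sum_j\lambda^{2j}c_j\ne0$. For any true trajectory, lifted excitation provides a $g$ with $U_{\rm d}g=u$ and $e_0=\operatorname{col}(0,0,c)$. By (4),
$$
Ce_0=Ce_1=Ce_2=0,\qquad Ce_3=\operatorname{col}\Big(0,\sum_j\lambda^{2j}c_j\Big)\ne0.
$$
This $g$ matches the past and mispredicts the future. The state is measured, so the true future is the only valid one, and the equivalence fails. This agrees with the simulations in [1], which are exact for $T_{\rm ini}=4$ and inexact for $T_{\rm ini}=2,3$.

### B. The depth $n_z$ cannot be lowered in general

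For $q\ge2$, let $x_{t+1}=2x_t$ and $y_t=x_t+x_t^2+\cdots+x_t^q$, with a scalar input that has no effect. Take $\Phi(x)=\operatorname{col}(x,\ldots,x^q)$, so that $n_z=q$, and set $T_{\rm ini}=q-1$ and $N=1$. For a library with lifted excitation, use $q$ zero-input trajectories from distinct nonzero states, together with $L$ trajectories from the origin whose inputs are the unit vectors.

The output errors are $Ce_t=\sum_{j=1}^q2^{jt}(e_0)_j$ for $0\le t<q$. This is an invertible Vandermonde system, and lifted excitation lets us choose $e_0$ freely. Hence (3) admits every $y_{\rm F}\in\mathbb R$ after any valid past. But the first measured output leaves at most $q$ possible initial states, so at most $q$ values of $y_{\rm F}$ are valid.

## V. Conclusions

For systems with an exact Koopman linear embedding, the representation theorem of [1] follows from the linear independence of the lifted differences up to the first output mismatch. Lifted excitation guarantees that (3) admits the true future, and a past of length at least $T_*$ guarantees that it admits no other. The argument relies on exact cancellation in (4) and does not address noisy data or approximate embeddings.

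## Appendix: The intermediate theorems of [1]

Let $\mathcal B_1$ be the set of valid length-$L$ trajectories of (1). Let $\mathcal B_2$ be the corresponding set for
$$
z_{t+1}=Az_t+Bu_t,\qquad y_t=Cz_t+Du_t,\qquad z_0\in\mathbb R^{n_z}. \tag{6}
$$
The proof of Lemma 1 uses only (4). It therefore applies to any two solutions of (6) with a common input, with $e_t$ the difference of their states.

**Proposition 1** ([1, Theorems 1 and 2]). Let (1) have an embedding (2).

1. We have $\mathcal B_1\subseteq\mathcal B_2$. For $L>n_z$, an element of $\mathcal B_2$ lies in $\mathcal B_1$ if and only if its first $n_z$ samples form a valid trajectory of (1).
2. Under lifted excitation of order $L$, $\mathcal B_2$ is the range of $\operatorname{col}(U_{\rm d},Y_{\rm d})$.

*Proof.* 1) Taking $z_t=\Phi(x_t)$ gives the inclusion, and truncation gives "only if". For "if", continue the first $n_z$ samples in (1) with the remaining inputs. The resulting output agrees with the given one before time $n_z$, hence at all times.

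2) Linear combinations of solutions of (6) are solutions, so the range lies in $\mathcal B_2$. Conversely, given a solution $(z,u,y)$ of (6), solve $H_Kg=\operatorname{col}(u,z_0)$. Then $U_{\rm d}g=u$ and $e_0=0$, so $Y_{\rm d}g=y$. ∎
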